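# Surrogate Ranking with Stage-Aware Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

The surrogate-ranking mechanisms of Hartline and Taggart batch many stages of an auction and are almost optimal when bidders' strategies ignore the stage. We ask what happens when bidders know which stage they are in. With $n$ populations, the welfare-optimal mechanism can then have an equilibrium with an $O(1/n)$ fraction of the optimal welfare, however large the batch. In single-minded combinatorial auctions this fraction can be exponentially small in the number of items. For all-pay payments we bound the loss by a correlation gap. The loss vanishes for two populations and is at most a constant factor for matroids. In every single-dimensional environment, a different choice of surrogates guarantees an $\Omega(1/\log^3 n)$ fraction in all equilibria. This is near the best possible: when bidders can coordinate on payoff-irrelevant signals, no all-pay mechanism with finitely many bids guarantees more than $O(\log\log n/\log n)$ of the optimal welfare or $O(1/n)$ of the optimal revenue, even if it knows the prior.

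## 1 Introduction

This paper studies batched auctions whose bidders know which auction of the batch they are in. Hartline and Taggart (2017) showed that a principal who runs $T$ copies, or *stages*, of an auction can obtain almost optimal welfare with winner-pays-bid or all-pay payments, under any feasibility constraint. Each stage has one bidder from each of $n$ populations. Their *surrogate-ranking mechanism* ranks the $T$ bids of each population, replaces each bid by a surrogate value determined by its rank, and allocates each stage according to the surrogates.

Their guarantee is for the unique equilibrium in which strategies do not depend on the stage. An advertiser, however, often knows the hour or the keyword on which she is bidding, and so do her rivals. One might hope that this knowledge is harmless when it says nothing about values. After all, each population appears to face an i.i.d. position auction, and such auctions have no asymmetric equilibria (Chawla and Hartline, 2013). We ask how well surrogate ranking performs once bidders may condition on their stage, and how well any mechanism can.

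The answer turns on one observation. Ranking fixes the distribution of each population's surrogates, but it does not determine which surrogates meet in the same stage. Stage-aware bidders can make the surrogates of different populations correlated, even though their values are independent.

### 1.1 Motivating Example: Taking Turns in a Combinatorial Auction

Consider a single-minded combinatorial auction with $k$ pairs of local bidders and one global bidder. The members of a pair can be served together, and all other combinations conflict. A local bidder has value about $1$ with probability $1/k$ and about $0$ otherwise. The global bidder has value $7/4$. A pair should therefore win only when both of its members have high values. The optimal surrogate-ranking mechanism approximates this rule by serving a pair only when both members rank in roughly the top $1/k$ of their populations.

Now suppose that the pairs take turns. Each pair is assigned a $1/k$ fraction of the stages, and its two populations bid zero in all other stages. In every stage, the pair whose turn it is holds two high ranks and wins, although its expected value is $O(1/k)$. A high-valued bidder gains nothing by bidding out of turn, because her partner has a low rank. Each population fills its ranks exactly as the mechanism requires, and almost all of the welfare is lost. With $m$ items, $k$ can be exponential in $m$.

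### 1.2 Approach and Results

The table gives the fraction of the optimal welfare that is guaranteed in all stage-aware equilibria as $T\to\infty$, in the worst case over instances.

| Mechanism and environment | All-pay | Winner-pays-bid |
|---|---|---|
| Optimal surrogate ranking, two populations | $1$ | not determined |
| Optimal surrogate ranking, matroids | $\ge 1/3$ | $\ge 1/6$ without overbidding |
| Optimal surrogate ranking, single-minded bidders | $\le 4/n$ | $\le 4/n$ |
| Best mechanism, general environments | between $\Omega\big(\frac1{\log^3 n}\big)$ and $O\big(\frac{\log\log n}{\log n}\big)$ | $\ge 1/7$ |

Section 3 makes the example exact. It then shows that every all-pay equilibrium attains, up to a vanishing error, the *robust welfare* of the stage algorithm. This is the total of what each bidder would obtain at her true rank if the other ranks were correlated adversarially. The reduction turns mechanism design for all equilibria into a problem with no incentives in it. Section 4 solves that problem up to a factor $O(\log^3 n)$ for every feasibility constraint, downward closed or not.

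Section 5 gives limits that apply to every all-pay mechanism with finitely many bids. There is always an equilibrium in which each group of bidders who must be served together pays no more than its single highest value. For a public good, this shows that no amount of prior knowledge can replace the run-time bid samples that surrogate ranking uses.

Some questions remain open. We do not determine the exponent of the logarithm, or whether matroids suffer any loss. The construction in Section 4 is not claimed to be computationally efficient. The welfare bound in Section 5 uses payoff-irrelevant signals, whereas the example above needs only the stage labels.

### 1.3 Related Work

The closest work is Hartline and Taggart (2017) and its sample-based successor, Hartline and Taggart (2019). Their theorems assume stage-invariant play or samples from the current bid distribution, so our negative results do not contradict them. Jackson and Sonnenschein (2007) link the decisions of long-lived agents by quotas. They bound all equilibria by the payoff that each agent can secure, and they modify their mechanism to deal with correlated reports. Our Theorem 7 follows the same plan. The differences are that a bidder controls only one stage and must pay for her rank.

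Guarantees for all equilibria of non-truthful auctions are usually proved by smoothness or related arguments (Syrgkanis and Tardos, 2013; Hartline et al., 2023; see Hartline, 2026, for a survey). We borrow from that literature the half-value deviation and the threshold inequality for matroids. It gives better constants than ours for matroids, though for mechanisms that are not asymptotically optimal under stage-invariant play. For single-minded bidders, the greedy winner-pays-bid mechanism guarantees an $\Omega(1/\sqrt m)$ fraction (Lucier and Borodin, 2010). The lower bounds of Dütting and Kesselheim (2015) concern the smoothness method, and those of Roughgarden (2014) come from communication and computation. Ours come from the payment format.

Robust welfare is a relative of the correlation gap (Agrawal et al., 2010; Yan, 2011). Our sparsification lemma combines the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012) with the coupling of Marton (1986). Section 5 uses potential games (Monderer and Shapley, 1996) and a set system of Babaioff et al. (2007). The cost of ruling out bad equilibria among agents with a common project was studied under complete information by Segal (2003) and Winter (2004).

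## 2 Preliminaries

There are $n$ populations and $T$ stages. Agent $(i,t)$ has a nonnegative value drawn independently from $F_i$, which has finite mean. We write $v_i(q)$ for the value at quantile $q$, so that $v_i(\cdot)$ is nonincreasing. An agent whose value is an atom of $F_i$ draws her quantile at random.

Each stage must receive an allocation from $X\subseteq\{0,1\}^n$, and every population is served by some member of $X$. For nonnegative weights $z$, let $W(z)=\max_{x\in X}\sum_i z_ix_i$. For a set $A$, let $W(A)$ be the value of $W$ at its indicator vector. The optimal welfare is $\mathrm{OPT}=\mathbb E[W(v)]$.

A *batched mechanism* maps the $nT$ nonnegative bids to a possibly random allocation for each stage. With *winner-pays-bid* payments an agent pays her bid if she is served, and with *all-pay* payments she always pays it. Welfare, revenue and total utility are measured in expectation per stage, and $\mathrm{Wel}=\mathrm{Rev}+\mathrm{Util}$.

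**Definition 1.** A *stage-aware equilibrium* is a Bayes-Nash equilibrium (BNE) in which each agent observes her value, her stage and a signal. Signals may be correlated within a stage. They are independent across stages and independent of all values, and the mechanism does not see them.

Independent signals give the ordinary mixed BNE. Our positive results hold for all signals.

**Definition 2.** A *stage algorithm* $\hat x$ maps rank profiles $r\in[T]^n$ to distributions over $X$. It is *monotone* if the probability $\hat x_i(r)$ of serving $i$ is nonincreasing in $r_i$. Its *surrogate-ranking mechanism* (SRM) ranks each population's bids from highest to lowest, breaks ties uniformly at random, and applies $\hat x$ to the ranks in each stage.

Let $\psi_i^j$ be the expected $j$th highest of $T$ draws from $F_i$, and let $\psi(r)=(\psi_1^{r_1},\dots,\psi_n^{r_n})$. The *optimal SRM* maximizes $\sum_i\psi_i^{r_i}x_i$ and chooses the lexicographically largest maximizer. Inside expectations, $r$ always denotes a uniform rank profile that is independent of everything else. Let $\mathrm{OPT}_T=\mathbb E[W(\psi(r))]$.

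**Theorem 3** (Hartline and Taggart, 2017). *With either payment format, the SRM of a monotone stage algorithm has a stage-invariant BNE with welfare $\sum_i\mathbb E[\psi_i^{r_i}\hat x_i(r)]$. For the optimal SRM this welfare is $\mathrm{OPT}_T$.*

We call this BNE the *symmetric equilibrium*. Our error terms are
$$\delta_i=\int_0^\infty\min\{\Pr[v_i>\beta],\,T^{-1/2}\}\,d\beta,\qquad \delta=\sum_i\delta_i .$$
By dominated convergence, $\delta\to0$ as $T\to\infty$. For values in $[0,1]$ we have $\delta\le n/\sqrt T$. The following standard estimates are proved in Appendix A.

**Lemma 4.** *Let $a_1,\dots,a_T$ be independent nonnegative random variables with order statistics $a^{(1)}\ge\dots\ge a^{(T)}$. Let $N(\beta)$ count those above $\beta$, and let $N'(\beta)$ be the same count for an independent copy.*

1. *$\mathbb E[\sup_\beta (N(\beta)-N'(\beta))]\le2\sqrt T$.*
2. *If each $a_t$ is stochastically dominated by $F_i$, then $\frac1T\sum_j\mathbb E|a^{(j)}-\mathbb E a^{(j)}|\le2\delta_i$.*

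Since $W$ is $1$-Lipschitz in the $\ell_1$ norm, the second part gives $\mathrm{OPT}_T\ge\mathrm{OPT}-2\delta$.

## 3 Stage-Aware Equilibria

Section 3.1 constructs the inefficient equilibrium. Section 3.2 bounds all equilibria by robust welfare, and Section 3.3 applies the bound to matroids.

### 3.1 An Inefficient Equilibrium

**Theorem 5.** *For every even $m\ge4$ there is a single-minded combinatorial auction with $m$ items and $n=\binom m{m/2}+1$ populations with the following property. For all sufficiently large $T$ and either payment format, the optimal SRM has a pure BNE, without signals or overbidding, whose welfare is at most $\frac4n\mathrm{OPT}$.*

*Proof.* There is a local population for each bundle of $m/2$ items. Two such bundles are disjoint only if they are complementary, so the local populations form $k=(n-1)/2\ge3$ pairs. A local value is the sum of a Bernoulli$(1/k)$ variable and an independent uniform variable on $[0,1/(4k)]$. The global population wants all items and has value $7/4$. Its bids do not affect the allocation, so it bids zero.

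Let $K=\lfloor T/k\rfloor$ and $\alpha_j=\Pr[\mathrm{Bin}(T,1/k)\ge j]$. The local surrogates satisfy $\alpha_j\le\psi^j\le\alpha_j+1/12$. As $T\to\infty$ we have $\alpha_1\to1$ and $\alpha_K\to1/2$. Hence, for large $T$,
$$\psi^1+\psi^K<7/4<2\psi^1. \tag{1}$$

Assign disjoint sets of $K$ stages to the pairs. A local agent is *on duty* in the stages assigned to her pair. Off-duty agents bid zero. On-duty agents will use a common strategy that is positive and strictly decreasing in the quantile $q\in[0,1)$, so they occupy ranks $1,\dots,K$.

The partner of an off-duty agent has rank greater than $K$. By (1), no bid gets the off-duty agent served, so zero is a best response.

An on-duty pair therefore competes only with the global agent. The partner of an on-duty agent has a uniform rank in $[K]$. Let $w^j$ be the resulting probability that the agent is served at rank $j$. It is nonincreasing in $j$, and (1) gives $w^1>0=w^K$. An agent who bids as quantile $q$ does is served with probability
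$$x(q)=\sum_{j=1}^K w^j\binom{K-1}{j-1}q^{j-1}(1-q)^{K-j},$$
which decreases strictly to $x(1)=0$.

Following Myerson (1981), let $p(q)=\int_q^1v(u)(-x'(u))\,du$. On-duty agents bid $p(q)$ under all-pay and $p(q)/x(q)$ under winner-pays-bid. The latter is a weighted average of $v$ over $(q,1)$. Both strategies are continuous, strictly decreasing and at most $v(q)$, and both tend to zero as $q\to1$.

An agent at quantile $q$ who imitates $q'$ has utility $\int_{q'}^1(v(q)-v(u))(-x'(u))\,du$. This is largest at $q'=q$, where it is nonnegative. A zero bid is never served, and a bid above the range does no better than the top of the range. So the strategies form a BNE.

For each $\eta>0$ and large $T$, we have $\psi^j\ge0.9$ for all $j\le(1-\eta)K$. The on-duty pair thus wins with probability $1-o(1)$. Fewer than $k$ stages are unassigned, so the welfare is at most $2\,\mathbb E[v]+o(1)=\frac9{4k}+o(1)$. Finally, $\mathrm{OPT}\ge7/4$ and $\frac9{7k}<\frac4n$. ∎

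Three populations already suffice for a loss that does not vanish. Take $k=3$ and delete two of the pairs. The same strategies form an equilibrium, whose welfare is at most $\frac13\cdot\frac34+\frac23\cdot\frac74+o(1)\le(\frac{17}{21}+o(1))\mathrm{OPT}$.

### 3.2 Robust Welfare

**Definition 6.** A *coupling* is a random rank profile $\rho$ each of whose coordinates is uniform on $[T]$. The *robust welfare* of $\hat x$ against $\rho$ is
$$\mathrm{Rob}(\hat x,\rho)=\sum_i\mathbb E\big[\psi_i^{r_i}\,\hat x_i(r_i,\rho_{-i})\big].$$
We write $\mathrm{Rob}(\hat x)$ for its minimum over couplings.

Each population uses each rank exactly once. Under any strategies, therefore, the rank profile of a uniformly random stage is a coupling. We call it the *induced coupling*.

**Theorem 7.** *For a monotone stage algorithm $\hat x$, every stage-aware equilibrium of the all-pay SRM has welfare at least $\mathrm{Rob}(\hat x)-2\delta$.*

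With two populations, $\rho_{-i}$ is a single uniform rank, so robust welfare equals the welfare of the symmetric equilibrium.

**Corollary 8.** *With two populations, every stage-aware equilibrium of the optimal all-pay SRM has welfare at least $\mathrm{OPT}-4\delta$.*

The proof lets each agent buy the rank that her value deserves at the going price. Fix an equilibrium with induced coupling $\rho$. Let $\gamma_i^j$ be the expected $j$th highest bid of population $i$, and let $U_i$ be the average utility of its agents.

**Lemma 9.** *Let $\hat x$ be monotone. Under all-pay,*
$$U_i\ge\mathbb E\big[\psi_i^{r_i}\hat x_i(r_i,\rho_{-i})-\gamma_i^{r_i}\big]-2\delta_i .$$
*Under winner-pays-bid, if no agent bids above her value,*
$$U_i\ge\mathbb E\big[(\psi_i^{r_i}-\gamma_i^{r_i})\,\hat x_i(r_i,\rho_{-i})\big]-2\delta_i .$$

*Proof.* Agent $(i,t)$ with value $v$ can ignore her signal and deviate as follows. She draws $T-1$ fresh values from $F_i$ and finds the rank $r_i$ of $v$ among all $T$. This rank is uniform, and $\mathbb E[v\mid r_i]=\psi_i^{r_i}$. She then draws an independent copy of her population's equilibrium bids and sorts it as $c^1\ge\dots\ge c^T$. She bids $c^{r_i}+\eta$, capped at $v$ under winner-pays-bid.

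Let
$$\Delta=\sup_\beta\big(\#\{t'\ne t:b_i^{t'}>\beta\}-\#\{j:c^j>\beta\}\big)\ge0 .$$
Bids in different stages are independent, so $\mathbb E[\Delta]\le2\sqrt T$ by Lemma 4. At most $r_i-1+\Delta$ other bids exceed $c^{r_i}$. The bid $c^{r_i}+\eta$ therefore has rank at most $r_i+\Delta$.

Let $w(j)$ be her probability of service at rank $j$, given the other populations' ranks in stage $t$, and set $w(j)=0$ for $j>T$. Her bid does not affect those ranks. The pair $(v,r_i)$ is independent of $(w,\Delta,c)$, and $c$ is independent of $w$.

The numbers $w(j)-w(j+\Delta)$ lie in $[0,1]$ and sum to at most $\Delta$. Since $\psi_i^j$ is nonincreasing in $j$,
$$\mathbb E\big[v\,(w(r_i)-w(r_i+\Delta))\big]\le\frac1T\,\mathbb E\sum_{j\le\Delta}\psi_i^j\le\int_0^\infty\min\Big\{\Pr[v>\beta],\frac{\mathbb E[\Delta]}T\Big\}d\beta\le2\delta_i .$$
The middle step uses concavity and the identity $\sum_{j\le d}\psi_i^j=\int_0^\infty\mathbb E\min\{\mathrm{Bin}(T,\Pr[v>\beta]),d\}\,d\beta$.

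Now let $\eta\to0$. Under all-pay her utility is at least $\mathbb E[v\,w(r_i)-c^{r_i}]-2\delta_i$. Under winner-pays-bid it is at least
$$\mathbb E[(v-c^{r_i})^+w(r_i+\Delta)]\ge\mathbb E[(v-c^{r_i})\,w(r_i)]-2\delta_i .$$
Conditioning on $r_i$ and averaging over $t$ gives both claims. ∎

*Proof of Theorem 7.* Population $i$ pays exactly $\mathbb E[\gamma_i^{r_i}]$ per stage. Add this to the first inequality of Lemma 9 and sum over $i$. ∎

### 3.3 Matroids

**Theorem 10.** *Let $X$ be a matroid. Every stage-aware equilibrium of the optimal all-pay SRM has welfare at least $\mathrm{OPT}/3-3\delta$. Every stage-aware equilibrium of the optimal winner-pays-bid SRM without overbidding has welfare at least $\mathrm{OPT}/6-o(1)$, where the error depends only on $T$ and the value distributions.*

On a matroid, the optimal stage algorithm $\hat x$ is greedy, with ties broken by population index. Fix a coupling $\rho$, let $z=\psi(\rho)$, and define
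$$\tau_i=\inf\{\theta\ge0:\ i\notin\mathrm{span}\{j\ne i:z_j>\theta\}\}.$$
Against $\rho_{-i}$, agent $i$ is served whenever her surrogate exceeds $\tau_i$.

**Lemma 11.** *Every independent set $I$ has $\sum_{i\in I}\tau_i\le W(z)$. Moreover, for any numbers $0\le g_i^j\le\psi_i^j$,*
$$\mathbb E[W(z)]\le2\sum_i\mathbb E\big[g_i^{\rho_i}\hat x_i(\rho)\big]+2\sum_i\mathbb E\big[(\psi_i^{r_i}-g_i^{r_i})\,\hat x_i(r_i,\rho_{-i})\big].$$

*Proof.* The elements of $I$ with $\tau_i>\theta$ lie in the span of $\{j:z_j>\theta\}$, so their number is at most the matroid rank of that set. Integrating over $\theta$ gives the first claim.

For the second, let $\rho'$ be an independent copy of $\rho$. Replace each element $i$ by two parallel copies with weights $\psi_i^{\rho_i}$ and $\psi_i^{\rho'_i}$. Run the greedy algorithm with ties broken by population index. It selects weight at least $W(z)$.

If the first copy of $i$ is selected, then it is spanned neither by the earlier first copies nor by the earlier second copies. Thus $\hat x_i(\rho)=\hat x_i(\rho_i,\rho'_{-i})=1$. In all cases, its contribution to the selected weight is at most
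$$g_i^{\rho_i}\hat x_i(\rho)+(\psi_i^{\rho_i}-g_i^{\rho_i})\,\hat x_i(\rho_i,\rho'_{-i}).$$
The symmetric bound holds for the second copy. Take expectations and sum. ∎

*Proof of Theorem 10 for all-pay.* Let $y=\psi(r)$ and let $I$ attain $W(y)$. Since $y_i\hat x_i(r_i,\rho_{-i})\ge(y_i-\tau_i)^+$, Lemma 11 with $g=0$ gives
$$\mathrm{Rob}(\hat x,\rho)\ge\mathbb E\sum_{i\in I}(y_i-\tau_i)\ge\mathrm{OPT}_T-\mathbb E[W(z)]\ge\mathrm{OPT}_T-2\,\mathrm{Rob}(\hat x,\rho).$$
Therefore
$$\mathrm{Rob}(\hat x)\ge\mathrm{OPT}_T/3, \tag{2}$$
and Theorem 7 applies. ∎

The winner-pays-bid case is proved in Appendix B.

## 4 Approximation in General Environments

We now show that the loss in Theorem 5 can be reduced to a polylogarithmic factor within the family of all-pay SRMs. The new stage algorithm still maximizes a sum of surrogates, but the surrogates are random and take only the values $0$ and $1$. Corollary 8 covers two populations, so we assume $n\ge3$.

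**Theorem 12.** *For every feasibility constraint, all value distributions and every $T$, there is a monotone stage algorithm $\hat x$ with $\mathrm{Rob}(\hat x)\ge\mathrm{OPT}_T/O(\log^3n)$.*

Both monotonicity and the guarantee survive mixing, because robust welfare is linear in the stage algorithm. Run this algorithm with probability $\epsilon$ and the optimal one otherwise. Theorems 3 and 7 then give the following.

**Corollary 13.** *For every environment and every $\epsilon\in(0,1]$, there is an all-pay SRM whose symmetric equilibrium has welfare at least $(1-\epsilon)\mathrm{OPT}-2\delta$, and all of whose stage-aware equilibria have welfare at least $\Omega(\epsilon/\log^3n)\,\mathrm{OPT}-4\delta$.*

In the motivating example, the algorithm responds to many populations, so a coupling can always present it with two misleading high ranks. Our algorithm responds only to a sparse sample of the populations, chosen so that most of its high-valued agents can be served together. Section 4.1 shows that a large enough sample of this kind exists. Section 4.2 makes the allocation to that sample insensitive to correlation, and Section 4.3 combines the two.

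### 4.1 Sparsification

**Lemma 14.** *Let $A$ contain each $i\in[n]$ independently with probability $p_i$, and suppose that $w=\mathbb E[W(A)]\ge106\ln^2n$. There are an integer $\ell\ge w/(212\ln^2n)$ and a distribution $\pi$ on $[n]$ such that*
$$\frac{\mathbb E[W(D_\ell)]}{\ell}-\pi(H)\ge\frac12 ,$$
*where $D_\ell$ is the set formed by $\ell$ independent draws from $\pi$, and $H=\{i:\ell\pi_i>p_i\}$.*

The first term says that most of the draws can be served together. The second says that $\pi$ rarely asks for an agent more often than she appears in $A$. To find $\pi$, we reveal the members of a large servable subset of $A$ in random order, until the next $\ell$ members are nearly independent. The proof is in Appendix C.

### 4.2 Decoys

Fix a threshold $\theta$ and let $p_i=\Pr[\psi_i^{r_i}>\theta]$. Suppose that $\ell$ and $\pi$ satisfy the conclusion of Lemma 14.

**Definition 15.** The *decoy algorithm* for $\theta$ acts on a rank profile as follows.

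1. Mark each $i$ independently with probability $\lambda_i$, where $p_i\lambda_i=\min\{p_i,\ell\pi_i/4\}$. Let $R$ be the set of marked agents whose surrogate exceeds $\theta$.
2. Draw $j$ uniformly from $\{0,\dots,\ell-1\}$. Let $D_j$, the set of *decoys*, consist of $j$ independent draws from $\pi$.
3. Output the lexicographically largest allocation that attains $W(R\cup D_j)$.

Improving an agent's rank can only raise her weight from $0$ to $1$, so the algorithm is monotone.

**Lemma 16.** *The decoy algorithm has robust welfare at least $\theta\ell/16$.*

*Proof.* Fix a coupling $\rho$ and let $R$ be the set that the algorithm forms from it. The marginals of $\rho$ alone give $\mathbb E|R|=\sum_ip_i\lambda_i\le\ell/4$. Let
$$\partial_i=W(R\cup D_j\cup\{i\})-W(R\cup D_j)\in\{0,1\}.$$
If $\partial_i=1$, then every allocation attaining $W(R\cup D_j\cup\{i\})$ serves $i$. This last set does not depend on the rank or the mark of $i$. So on input $(r_i,\rho_{-i})$, conditioned on being marked and above $\theta$, agent $i$ is served with probability at least $\mathbb E[\partial_i]$. Since $p_i\lambda_i=\ell\pi_i/4$ for $i\notin H$,
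$$\mathrm{Rob}(\hat x,\rho)\ge\theta\sum_ip_i\lambda_i\,\mathbb E[\partial_i]\ge\frac{\theta\ell}4\Big(\sum_i\pi_i\,\mathbb E[\partial_i]-\pi(H)\Big).$$

The sum in parentheses is the expected gain from one more decoy. Averaging over $j$ makes it telescope:
$$\sum_i\pi_i\,\mathbb E[\partial_i]=\frac{\mathbb E[W(R\cup D_\ell)-W(R)]}{\ell}\ge\frac{\mathbb E[W(D_\ell)]}{\ell}-\frac14 .$$
Lemma 14 now gives $\mathrm{Rob}(\hat x,\rho)\ge\frac{\theta\ell}4\big(\frac12-\frac14\big)$. ∎

### 4.3 Proof of Theorem 12

Let $y=\psi(r)$ and $M=\mathbb E[\max_iy_i]$. We may assume $M>0$. Fix, for each population, an allocation that serves it. The *top algorithm* outputs the allocation of the agent with the highest surrogate, with ties broken by index. It is monotone, since an agent's rank does not affect the outcome unless she is highest. By (2) for the single-item matroid, its robust welfare is at least $M/3$.

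Surrogates of size at most $M/n$ contribute at most $M$ to $\mathrm{OPT}_T$. Surrogates above $2M$ contribute at most $2M$, because independence and Markov's inequality give
$$M\ge\sum_i\mathbb E\big[y_i\mathbf 1\{y_i>2M\}\big]\Pr\big[\max_{j\ne i}y_j\le2M\big]\ge\tfrac12\sum_i\mathbb E\big[y_i\mathbf 1\{y_i>2M\}\big].$$
Every other surrogate lies in $(\theta,2\theta]$ for one of the first $L=\lceil\log_2n\rceil+1$ thresholds $\theta=M,M/2,M/4,\dots$. Let $w_\theta=\mathbb E[W(\{i:y_i>\theta\})]$, and choose the threshold that maximizes $\theta w_\theta$. Then
$$\mathrm{OPT}_T\le3M+2L\,\theta w_\theta .$$

If $w_\theta<106\ln^2n$, the right side is $O(M\log^3n)$ and the top algorithm suffices. Otherwise, by Lemmas 14 and 16, the decoy algorithm has robust welfare $\Omega(\theta w_\theta/\log^2n)$, and the better of the two algorithms suffices. ∎

## 5 Limits of All-Pay Mechanisms

We now consider arbitrary batched all-pay mechanisms. They may depend on the prior, use the magnitudes of bids, and be non-monotone. Call a mechanism *finite* if each agent chooses from a finite set of bids that contains zero. Call it *online* if the allocation in each stage depends only on the bids in that stage and earlier ones.

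**Theorem 17.** *Suppose that the populations are partitioned into teams, and that a finite all-pay mechanism always serves all or none of a team in each stage. Then there is a stage-aware equilibrium in which, for every team $J$ and stage $t$,*
$$\sum_{i\in J}\mathbb E[b_i^t]\le\mathbb E\Big[x_J^t\max_{i\in J}v_i^t\Big],$$
*where $x_J^t$ indicates that $J$ is served in stage $t$. If there is only one team and the mechanism is online, no signals are needed.*

*Proof.* Call a pair $(J,t)$ a *cell*. Suppose that the other cells draw their bid vectors independently from given distributions. Let $y(b)$ be the probability that our cell is served when its members bid $b$. For independent strategies of its members, define
$$\Phi=\mathbb E[y(b)]-\sum_{i\in J}\mathbb E[b_i/v_i],$$
with $0/0=0$ and $b/0=\infty$ for $b>0$.

If one member changes her strategy, $\Phi$ changes by the expectation of her utility gain divided by her value. At a maximizer of $\Phi$, therefore, almost every type with positive value is best responding. Types with value zero bid zero, which is optimal for them. After a change on a null set, all types best respond.

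*Maximizers exist.* Let member $i$ have bids $0=\beta_{i0}<\beta_{i1}<\cdots$, and let $Q_{il}=\Pr[b_i\ge\beta_{il}]$. Given $Q$, the sum in $\Phi$ is smallest when higher values place higher bids. It then equals
$$C(Q)=\sum_{i\in J}\sum_{l\ge1}(\beta_{il}-\beta_{i,l-1})\int_0^{Q_{il}}\frac{dq}{v_i(q)} .$$
The vector $Q$ ranges over a compact set. The function $C$ is lower semicontinuous with $C(0)=0$, and $\mathbb E[y(b)]$ is jointly continuous in $(Q,y)$. So the set of maximizing $Q$ is nonempty and has a closed graph as a function of $y$.

*An equilibrium.* Map each profile of bid-vector distributions, one per cell, to the set of profiles in which every cell's distribution is a mixture of those generated by its maximizers. This correspondence acts on a product of finite-dimensional simplices. It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Independently for each cell, draw a maximizer from its mixture and reveal it to the members as their signal. Following the signals is an equilibrium.

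With one team and an online mechanism, $y$ depends only on the strategies in earlier stages. We can then choose a single maximizer for each stage in turn, and no signals are needed.

*Payments.* Fix a maximizer and $\theta\ge0$. Let $b^\theta$ be obtained from $b$ by having every member with value above $\theta$ bid zero. This change cannot increase $\Phi$, so
$$\sum_{i\in J}\mathbb E\Big[\frac{b_i}{v_i}\mathbf 1\{v_i>\theta\}\Big]\le\mathbb E[y(b)-y(b^\theta)]\le\mathbb E\Big[y(b)\,\mathbf 1\{\max_{i\in J}v_i>\theta\}\Big].$$
Integrate over $\theta$ and average over the signal. ∎

When values are bounded, Theorems 7 and 17 can be applied to the same mechanisms. The proof of Theorem 7 works on a finite grid of mesh $\eta$ that extends a step beyond the highest value, at a further loss of $n\eta$. Conversely, consider a mechanism with real bids in which each agent's allocation is nondecreasing in her own bid. Applying Theorem 17 on the grid gives a strategy profile in which no agent can gain more than $\eta$, since any deviation can be rounded up.

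### 5.1 Welfare

**Corollary 18.** *For infinitely many $n$ there is an environment with i.i.d. values in which every finite all-pay mechanism, with any batch size, has a stage-aware equilibrium of welfare $O(\log\log n/\log n)\,\mathrm{OPT}$.*

*Proof.* For $s\ge2$, take $s^{2s}$ teams of size $s$, exactly one of which is served. Then $s=\Theta(\log n/\log\log n)$. Let $v(q)=\min\{s,q^{-1/2}\}$. All members of a given team have value $s$ with probability $s^{-2s}$, so $\mathrm{OPT}\ge(1-1/e)s^2$.

In the equilibrium of Theorem 17, the revenue is at most $s$. Fix an agent and her signal, and let $x(\cdot)$ and $u(\cdot)$ be her interim allocation and utility as functions of her value. Then $x$ is nondecreasing, $u'=x$ almost everywhere, and $u(1)\le x(1)$. On $[1,s)$ her value has tail probability $z^{-2}$ and density $2z^{-3}$. Hence
$$\mathbb E[u(v)]=u(1)+\int_1^sx(z)z^{-2}\,dz\le\mathbb E[x(v)]+\tfrac12\mathbb E[v\,x(v)].$$
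Summing over agents gives $\mathrm{Util}\le s+\mathrm{Wel}/2$. Together with $\mathrm{Rev}\le s$, this gives $\mathrm{Wel}\le4s$. ∎

These teams are the maximal feasible sets of a single-minded combinatorial auction. Let each team split $m=\lceil3s^2\ln n\rceil=O(s^3\log s)$ items among its members uniformly at random. The probability that some two bundles from different teams are disjoint is at most $n^2e^{-m/s^2}<1$. Consequently, no finite all-pay mechanism that always serves a maximal set of single-minded bidders guarantees more than an $O((\log m/m)^{1/3})$ fraction of the optimal welfare.

### 5.2 Revenue

In a *public good* environment, either all $n$ agents are served or none is.

**Corollary 19.** *For a public good with values in $[0,1]$, every finite all-pay mechanism has a stage-aware equilibrium with revenue at most $1$. For online mechanisms it can be taken to be an ordinary BNE. The optimal revenue can be at least $n/6$ with i.i.d. regular values.*

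*Proof.* The first two claims follow from Theorem 17. For the third, let $n\ge2$ and $F(v)=v^n$. Provide the good if every agent accepts the price $n^{-1/n}$. This mechanism is truthful and earns $n\cdot n^{-1/n}(1-1/n)^n\ge n/6$. ∎

The corollary covers $T=1$, where stage invariance is no restriction. By contrast, stage-invariant play in a batch of just two breaks the bound. Let $n$ be odd, let values be uniform on $[0,1]$, and provide the good in a stage if most of its agents have rank one. Under any stage-invariant strategies, an agent is pivotal with probability $\kappa=\binom{n-1}{(n-1)/2}2^{1-n}$.

Allow only the bids $0$ and $\kappa/4$. The higher bid raises the chance of rank one by exactly $1/2$, so an agent places it when her value exceeds $1/2$. Every stage-invariant BNE thus earns $n\kappa/8=\Theta(\sqrt n)$. Neither knowledge of the prior nor any history of past bids gives a finite all-pay mechanism such a guarantee in all of its BNE.

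### 5.3 Winner-Pays-Bid vs. All-Pay

Corollary 18 is specific to the all-pay format. With winner-pays-bid payments, decoys can be applied to the bids themselves, and neither ranking nor sparsification is needed.

**Proposition 20.** *In every environment there is a prior-dependent winner-pays-bid mechanism with $T=1$ all of whose stage-aware equilibria have welfare at least $\mathrm{OPT}/7$.*

*Proof.* Write $\vee$ for the coordinatewise maximum and $\mathbf e_i$ for the $i$th unit vector. Let $f^0=0$ and $f^{j+1}=f^j\vee(v_i/2)\mathbf e_i$, where $i$ is uniform and $v_i$ is a fresh draw from $F_i$. In $n$ steps each population is chosen with probability at least $1-1/e$, so $\mathbb E[W(f^n)]\ge(1-1/e)\mathrm{OPT}/2$.

With probability $1/2$, the mechanism chooses an allocation attaining $W(b)$. Otherwise it chooses one attaining $W(b\vee f^j)$, for $j$ uniform in $\{0,\dots,n-1\}$. The first branch gives $\mathrm{Rev}\ge\mathbb E[W(b)]/2$.

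Let $b$ be the equilibrium bid profile. Consider agent $i$ with a value $v_i$ independent of $b$, bidding $v_i/2$ against $b_{-i}$. Her utility in the first branch is nonnegative. In the second it is at least
$$W(b\vee f^j\vee(v_i/2)\mathbf e_i)-W(b\vee f^j),$$
because this difference is at most $v_i/2$ and is positive only if she is served. Summing over $i$ and averaging over $j$ gives $\mathrm{Util}\ge\mathbb E[W(b\vee f^n)-W(b)]/2$. Thus $\mathrm{Wel}\ge\mathbb E[W(f^n)]/2\ge\mathrm{OPT}/7$. ∎

For bounded values, the same proof applies on a finite grid of mesh $\eta$, where equilibria exist. Rounding $v_i/2$ down to the grid costs at most $n\eta$.

## A Proof of Lemma 4

Let $a'$ be the independent copy. Swapping $a_t$ with $a'_t$ preserves the joint distribution. So for independent uniform signs $\sigma_t$, the expectation in the first part equals
$$\mathbb E\sup_\beta\sum_t\sigma_t\big(\mathbf 1\{a_t>\beta\}-\mathbf 1\{a'_t>\beta\}\big)\le2\,\mathbb E\sup_\beta\sum_t\sigma_t\mathbf 1\{a_t>\beta\}.$$
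Given $a$, the last supremum is at most the maximum of a simple random walk $S_0,\dots,S_T$. By the reflection principle, its expectation is at most $\mathbb E|S_T|\le\sqrt T$.

For the second part, Jensen's inequality gives
$$\sum_j\mathbb E|a^{(j)}-\mathbb Ea^{(j)}|\le\sum_j\mathbb E|a^{(j)}-a'^{(j)}|=\int_0^\infty\mathbb E|N(\beta)-N'(\beta)|\,d\beta .$$
The integrand is at most $2T\Pr[v_i>\beta]$ by domination. It is also at most $\sqrt{T/2}$, because $N(\beta)$ has variance at most $T/4$. ∎

## B Proof of Theorem 10 for Winner-Pays-Bid

Let $\rho$ be the induced coupling, and define $z$ and $\tau_i$ as in Section 3.3. We first show that
$$U_i\ge\mathbb E[(v_i/2-\tau_i)^+]-o(1), \tag{3}$$
where $v_i$ is independent of $\rho$.

Consider an agent with value $v>0$. Let $\beta=v/2$ and $p=\Pr[v_i>\beta]$, which is positive for almost every such $v$. Let $N\sim\mathrm{Bin}(T-1,p)$ count the other values in her population that exceed $\beta$. This count is independent of the other populations' bids.

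Nobody overbids, so a bid just above $\beta$ has rank at most $N+1$. Since $\psi_i^j\ge\beta\Pr[\mathrm{Bin}(T,p)\ge j]$, her surrogate is then at least $\beta\xi$, where
$$\xi=\Pr[\mathrm{Bin}(T,p)>N\mid N].$$
If $p=1$, then $\xi=1$. If $p<1$, the central limit theorem shows that $\xi$ converges in distribution to a uniform variable on $[0,1]$. In both cases $\Pr[\xi>u]\ge1-u-\epsilon_T(v)$ for all $u\in[0,1]$, where $\epsilon_T(v)\in[0,1]$ tends to zero.

She wins if $\beta\xi>\tau_i$. As her bid decreases to $\beta$, her utility is therefore at least $\mathbb E[(\beta-\tau_i)^+]-\beta\epsilon_T(v)$ on average over stages. Dominated convergence gives (3).

Let $I$ attain $W(v)$. Summing (3) and using the first part of Lemma 11,
$$\mathrm{Util}\ge\mathbb E\sum_{i\in I}(v_i/2-\tau_i)-o(1)\ge\mathrm{OPT}/2-\mathbb E[W(z)]-o(1).$$

Without overbidding we have $0\le\gamma_i^j\le\psi_i^j$, so the second part of Lemma 11 applies with $g=\gamma$. Its first sum is the revenue with each bid replaced by the expected bid of the same rank. By Lemma 4, that sum is at most $\mathrm{Rev}+2\delta$. Its second sum is at most $\mathrm{Util}+2\delta$ by Lemma 9. Hence $\mathbb E[W(z)]\le2\,\mathrm{Wel}+8\delta$, and $\mathrm{OPT}/2\le3\,\mathrm{Wel}+o(1)$. ∎

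## C Proof of Lemma 14

Set
$$s=\lceil w/2\rceil,\qquad \ell=\lfloor s/(53\ln^2n)\rfloor,\qquad B=\lceil8\ln n\rceil\le9\ln n .$$
Then $\ell\ge1$, $\ell\ge w/(212\ln^2n)$ and $B\ell<s$.

Since $W(A)\le n$, the event $\mathcal E=\{W(A)\ge s\}$ has probability at least $w/(2n)\ge1/n$. Condition on $\mathcal E$. Choose by a fixed rule $s$ elements of $A$ that some allocation serves together, and list them in uniformly random order as $a_1,\dots,a_s$. This sequence is exchangeable.

**Choosing a prefix.** Let $h_j$ be the conditional entropy, in nats, of $a_{j+1}$ given $a_1,\dots,a_j$. It lies in $[0,\ln n]$, and by exchangeability it is nonincreasing in $j$. So some $j\in\{0,\ell,\dots,(B-1)\ell\}$ has
$$h_j-h_{j+\ell}\le\frac{\ln n}B\le\frac18 .$$
Let $P=(a_1,\dots,a_j)$. Given $P$, each later element has the same distribution, which we call $\pi^P$. Let $H^P=\{i:\ell\pi^P_i>p_i\}$.

**Most draws can be served together.** For $0\le u<\ell$, consider the distribution of $a_{j+u+1}$ given $a_1,\dots,a_{j+u}$. Its expected Kullback-Leibler divergence from $\pi^P$ is $h_j-h_{j+u}\le1/8$. By the inequalities of Pinsker and Jensen, its expected total variation distance from $\pi^P$ is at most $1/4$.

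Generate the pairs $(a_{j+u+1},d_{u+1})$ one at a time, each from a maximal coupling of these two distributions. Given $P$, the elements $d_1,\dots,d_\ell$ are then independent draws from $\pi^P$. In expectation at least $3\ell/4$ of them equal their partners. Those that do are distinct and can be served together. Averaging over $P$, we have
$$\mathbb E[W(D_\ell)]\ge3\ell/4. \tag{4}$$

**Few draws fall in $H^P$.** For each possible prefix $P'$ we have $\sum_{i\in H^{P'}}p_i\le\ell$. Without conditioning on $\mathcal E$, therefore,
$$\mathbb E\big[e^{|A\cap H^{P'}|}\big]=\prod_{i\in H^{P'}}(1+(e-1)p_i)\le e^{2\ell}.$$
There are at most $n^j$ prefixes, and $\Pr[\mathcal E]\ge1/n$. So $Z=|A\cap H^P|$ satisfies $\mathbb E[e^Z\mid\mathcal E]\le n^{j+1}e^{2\ell}$. By Jensen's inequality and $j+1\le B\ell$,
$$\mathbb E[Z\mid\mathcal E]\le(j+1)\ln n+2\ell\le11\,\ell\ln^2n .$$

The elements $a_{j+1},\dots,a_s$ are distinct members of $A$, and each has distribution $\pi^P$ given $P$. There are $s-j\ge44\,\ell\ln^2n$ of them. Hence
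$$\mathbb E[\pi^P(H^P)]\le\frac{\mathbb E[Z\mid\mathcal E]}{s-j}\le\frac14. \tag{5}$$

By (4) and (5), some prefix $P$ satisfies $\mathbb E[W(D_\ell)\mid P]/\ell-\pi^P(H^P)\ge1/2$. Take $\pi=\pi^P$. ∎
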